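# Incremental Learning at Every Friction: Momentum Flow on Symmetric Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** From small initialization, gradient flow (GF) on matrix factorization acquires the singular values of the target one at a time. In the symmetric case this can be read off a closed-form solution. We determine what becomes of this phenomenon under momentum, including the underdamped regime, where learned components keep oscillating and can excite the others by parametric resonance. We prove that this excitation never increases the exponential growth rate of any component. It follows that, for every constant friction $\gamma>0$ and every width, each singular value switches on at an explicit time and never switches off. We also determine, up to absolute constants in the exponent, the initialization scale needed for the flow to rest near the best rank-$k$ approximation. For weak friction this scale is exponentially small in $1/\gamma$. For Nesterov's flow the rank still grows one step at a time, but the model does not settle at the low-rank approximations during the intermediate stages, however small the initialization.

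## I. Introduction

Does a network trained with momentum learn the same things, in the same order, as one trained by plain gradient descent? A standard account of why overparametrized models generalize is *incremental learning*: from small initialization, the strongest components of the target are fitted first, so early stopping returns a simple model. The theory behind this account concerns first-order dynamics, whereas networks are usually trained with momentum [9], [10].

For matrix factorization the first-order theory is well developed. One line of work uses *closed-form solutions*, originally under spectral initialization [2], [3]. Min and Vidal [1] treat general full-rank initialization of the symmetric problem by solving a matrix Riccati equation. They answer two quantitative questions: how small the initialization should be, and when training should stop. A second line uses *trajectory analysis* and covers asymmetric factorization and matrix sensing [4]–[6]. Recent work treats high-dimensional limits [7] and mirror flows [8].

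Less is known with momentum. Accelerated convergence has been proved for wide networks [11] and for large unbalanced initialization [12]. Zhang and Peyré [13] prove linear convergence of the heavy-ball flow under a condition on energy and damping, which they verify for large initialization. Papazov et al. [14] study the implicit bias of momentum in diagonal networks, and Marcotte et al. [15] study its conservation laws. We know of no result on the order and timing of learning in matrix factorization with weak friction and non-spectral initialization.

The difficulty is that a learned component oscillates for a time of order $1/\gamma$. It enters the equations of the weaker components as an oscillating coefficient, which can amplify them exponentially. One could wait for each component to settle before the next appears, but that requires an initialization exponentially small in $1/\gamma$.

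In this paper we show that no waiting is needed. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the target, let $\alpha$ be the initialization scale, and put $\mu_i=\sqrt{\gamma^2/4+\sigma_i}-\gamma/2$.

- Component $i$ never grows at a rate above $\mu_i$, whatever the others do. A bound with rate $\sqrt{\sigma_i+\alpha}$ holds for every time-varying friction, including zero (Theorem 3).
- At all times, the $k$-th singular value of the model equals $\min\{\alpha e^{2\mu_kt},1\}$ up to polynomial factors. No spectral gap is needed, and $\alpha$ need only be polynomially small (Theorem 5).
- We give a time interval on which the model is $\varepsilon$-close to the best rank-$k$ approximation. For small $\varepsilon$, such a plateau exists if and only if, up to absolute constants,
$$\log\frac1\alpha\ \gtrsim\ \frac{\sigma_k}{\sigma_k-\sigma_{k+1}}\Big(1+\frac{\sqrt{\sigma_{k+1}}}{\gamma}\Big)\log\frac1\varepsilon$$
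(Theorems 6 and 8). This answers both questions of [1] for momentum.
- Nesterov's flow has the activation times but not the plateaus (Theorem 9).

Without friction, our equation is a matrix Garnier system, whose integrability is classical [16]. The quadratic form in Theorem 3(a) is modeled on its Lax matrix, and the substitution in Proposition 2 is the usual Riccati substitution. Friction destroys the conservation laws. Our main observation is that suitable modifications of them become monotone.

Section II derives the basic identities, Section III contains the main results, and Section IV concludes.

*Notations*: $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, spectral and Frobenius norms. We write $\sigma_k(A)$ for the $k$-th largest singular value and $\{A,B\}=AB+BA$. A scalar added to a matrix stands for that multiple of the identity. Unless stated otherwise, $C,c>0$ are absolute constants that may change from line to line.

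## II. Preliminaries: Momentum Flow on Symmetric Matrix Factorization

Let $Y\succeq0$ be an $n\times n$ target. The momentum flow on $\frac14\|Y-UU^\top\|_F^2$, with $U\in\mathbb R^{n\times r}$, is
$$\ddot U+\gamma\dot U=(Y-UU^\top)U,\qquad U(0)=U_0,\quad \dot U(0)=0. \tag{1}$$
The *friction* $\gamma$ is a continuous nonnegative function on $(0,\infty)$. A constant gives the heavy-ball flow [9], and $\gamma=a/t$ gives Nesterov's flow [10]. To allow a singularity at $t=0$, we read $\ddot x+\gamma\dot x=f$, $\dot x(0)=0$ as
$$\dot x(t)=\int_0^te^{-\int_s^t\gamma}f(s)\,ds. \tag{2}$$

After a rotation and a rescaling of $U$ and $t$, we may assume $Y=\mathrm{diag}\{\sigma_i\}_{i=1}^n$ with $1=\sigma_1\ge\dots\ge\sigma_n\ge\sigma_{n+1}:=0$. Keeping the first $k$ entries gives a best rank-$k$ approximation $\hat Y_k$. We write
$$U_0=\alpha^{1/2}\bar U_0,\qquad \|\bar U_0\|\le1,\qquad 0<\alpha<1,\qquad L=\log(1/\alpha),$$
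and $W=UU^\top$, $S=U^\top U$, $P=\dot U$. The $i$-th row $u_i\in\mathbb R^r$ of $U$ carries the $i$-th component of the target. It satisfies
$$\ddot u_i+\gamma\dot u_i=(\sigma_i-S)u_i. \tag{3}$$

### A. Two matrix identities

The first identity says that energy is dissipated along each fixed direction of $\mathbb R^r$ separately.

**Proposition 1.** *For every friction, $G=U^\top YU-P^\top P-\frac12S^2$ satisfies*
$$\dot G=2\gamma P^\top P\succeq0. \tag{4}$$
*The solution of (1) exists for all time, and $\|W\|\le3$.*

*Proof.* The matrix $\Omega=U^\top P-P^\top U$ satisfies $\dot\Omega=-\gamma\Omega$ and $\Omega(0)=0$, so it vanishes (compare [15]). Hence $\dot S=2U^\top P=2P^\top U$. Substituting $\dot P=-\gamma P+YU-US$ gives (4).

At a top unit eigenvector $x$ of $S$, we get $\|S\|-\frac12\|S\|^2\ge x^\top G(0)x\ge-\frac12$. Thus $\|W\|=\|S\|\le3$. Then $G\succeq G(0)$ also bounds $P$, so the solution is global. ∎

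Under GF, the Riccati equation governs $W$. With momentum, it governs the velocity.

**Proposition 2.** *Let $\gamma>0$ be constant and $\alpha\le\gamma^2/4$. The symmetric solution of*
$$\dot K=Y-W-K^2-\gamma K,\qquad K(0)=0 \tag{5}$$
*exists for all time, with $\dot U=KU$ and $\|K\|\le15/(1+\gamma)$. Define*
$$B=Y-K^2-\tfrac\gamma2K-\tfrac12W,\qquad g=\tfrac\gamma4,\qquad H=K+g,\qquad N=B+2g^2.$$
*Then $N\succeq0$ at all times, and*
$$\dot B+\{K,B\}=\tfrac\gamma2(K^2+Y-2B), \tag{6}$$
$$\dot H=N-\tfrac12W-2gH,\qquad \dot N+\{H,N\}=g(W+4H^2). \tag{7}$$

*Proof.* While $K$ exists, $D=\dot U-KU$ satisfies $\dot D=-(K+\gamma)D$ and $D(0)=0$. So $\dot U=KU$ and $\dot W=\{K,W\}$.

Equation (5) can be written in two ways:
$$\dot K=B-\tfrac12W-\tfrac\gamma2K=2B-Y+K^2.$$
The first form gives $\dot B=-\{K,B\}+\gamma K^2-\frac\gamma2\dot K$, and the second then gives (6). Substituting the definitions of $H$ and $N$ gives (7).

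Let $\dot\Phi=H\Phi$ with $\Phi(0)=I$. By (7), $\Phi^\top N\Phi$ is nondecreasing. It starts at $Y+\gamma^2/8-\frac12W(0)\succeq0$, so $N\succeq0$. Since $N=Y+3g^2-H^2-\frac12W$, we obtain $H^2\preceq1+3g^2$. Thus $K$ cannot blow up, and $\|K\|\le3$ when $\gamma\le4$.

When $\gamma>4$, write $K(t)=\int_0^te^{-\gamma(t-s)}(Y-W-K^2)\,ds$. As long as $\|K\|\le1$, this gives $\|K\|\le4/\gamma<1$. By continuity, that bound holds for all time. ∎

### B. Additional settings

We say that condition $(\mathrm A_k)$ holds if $\sigma_k>0$ and the first $k$ rows of $\bar U_0$ form a matrix whose $k$-th singular value is at least $M^{-1/2}$. This requires only $r\ge k$. We denote the span of these rows by $\mathcal X_k\subset\mathbb R^r$.

For constant $\gamma>0$, set
$$\mu_i=\sqrt{\gamma^2/4+\sigma_i}-\gamma/2,\qquad t_k=\frac{L}{2\mu_k},\qquad \Theta=\max\Big\{e,\,n,\,M,\,\frac1{\sigma_k},\,\frac1\gamma,\,L\Big\}.$$
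Since $\mu_i^2+\gamma\mu_i=\sigma_i$, we have
$$\frac{\sigma_i}{1+\gamma}\le\mu_i\le\min\Big\{1,\frac{\sigma_i}\gamma\Big\},\qquad \frac{t_k}\gamma\le\Theta^3. \tag{8}$$
The parameter $\Theta$ enters our time estimates only through its logarithm. It does not grow as $\gamma\to\infty$.

## III. Main Results: Incremental Learning with Momentum

### A. Spectral initialization and the role of resonance

This subsection is motivation and is not used in the proofs.

If the rows of $U_0$ are orthogonal, each keeps its direction, and its signed length solves $\ddot u+\gamma\dot u=\sigma_iu-u^3$. It grows like $\alpha^{1/2}e^{\mu_it}$ and becomes visible near time $t_i$. For weak friction, it then oscillates around $\sqrt{\sigma_i}$.

Under general initialization, the component $v$ of a small row $u_i$ along $u_1$ approximately solves
$$\ddot v+\gamma\dot v=(\sigma_i-|u_1(t)|^2)v.$$
Near equilibrium, $u_1$ oscillates with frequency $\sqrt2$ and $v$ with frequency $\sqrt{1-\sigma_i}$. So there is a parametric resonance at $\sigma_i=\frac12$.

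If the off-diagonal terms of the loss had weight $\frac12$, the resonance would sit at $\sigma_i=0$ and would amplify a direction absent from the target. A proof therefore has to use the exact form of (1).

### B. No component is learned early

**Theorem 3 (Growth bounds).** *For every width $r$, every shape $\bar U_0$, every $i$ and all $t\ge0$, the following hold.*

*(a) For every friction,*
$$|u_i(t)|\le\sqrt2\,e^{t\sqrt{\sigma_i+\alpha}}\,|u_i(0)|.$$

*(b) For constant $\gamma>0$ and $\alpha\le\gamma^2/4$,*
$$|u_i(t)|\le\tfrac32\sqrt{1+6/\gamma^2}\;e^{\mu_it}\,|u_i(0)|.$$

*Proof of (a).* Fix $t>0$. For $\lambda\in\mathbb C$, let $\psi(\cdot,\lambda)$ solve
$$\ddot\psi+\gamma\dot\psi=(\lambda-S)\psi,\qquad \psi(0)=u_i(0),\quad\dot\psi(0)=0.$$
By (3), $u_i=\psi(\cdot,\sigma_i)$. Picard iteration of (2) shows that $\psi(t,\lambda)$ is entire in $\lambda$, with
$$|\psi(t,\lambda)|\le\cosh\big(t\sqrt{|\lambda|+3}\big)\,|u_i(0)|. \tag{9}$$

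**A uniform bound for real $\lambda\le-\alpha$**: For a unit vector $v\in\mathbb R^r$, solve the adjoint system on $(0,t]$:
$$\dot x=y+\gamma x,\qquad \dot y=(\lambda-S)x,\qquad x(t)=0,\quad y(t)=v.$$
Since $\gamma\ge0$, Grönwall's inequality run backward bounds $x$ and $y$. Hence $y$ has a limit $y_0$ at time $0$. The pairing $y\cdot\psi-x\cdot\dot\psi$ is constant, so $v\cdot\psi(t,\lambda)=y_0\cdot u_i(0)$.

The vector $w=Uy-Px$ satisfies $\dot w=(\lambda-Y)Ux$. Consider
$$\mathcal Q=2|y|^2+|Ux|^2-2\lambda|x|^2-w^\top(Y-\lambda)^{-1}w.$$
Differentiating its four terms gives
$$\begin{aligned}\dot{\mathcal Q}&=(4\lambda x\cdot y-4Ux\cdot Uy)+2Ux\cdot(Px+Uy+\gamma Ux)\\&\qquad-4\lambda x\cdot(y+\gamma x)+2Ux\cdot(Uy-Px)\\&=2\gamma\big(|Ux|^2-2\lambda|x|^2\big)\ \ge\ 0.\end{aligned}$$
At time $t$, we have $\mathcal Q\le2$. At time $0$, we have $P=0$ and $Y-\lambda\succeq\alpha$, so
$$\mathcal Q(0^+)\ge2|y_0|^2-|U_0y_0|^2/\alpha\ge|y_0|^2.$$
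Thus $|y_0|\le\sqrt2$, and $|\psi(t,\lambda)|\le\sqrt2|u_i(0)|$ for all $\lambda\le-\alpha$.

**Continuation to $\lambda=\sigma_i$**: We use the following Phragmén–Lindelöf theorem [17, Theorem 6.2.4]. If $f$ is entire of exponential type at most $t$ and $|f|\le A$ on $\mathbb R$, then $|f(\xi)|\le Ae^{t|\mathrm{Im}\,\xi|}$ on $\mathbb C$.

By (9) and the previous step, it applies to $f(\xi)=v\cdot\psi(t,-\alpha-\xi^2)$ with $A=\sqrt2|u_i(0)|$. Taking $\xi^2=-(\sigma_i+\alpha)$ proves (a). ∎

*Proof of (b).* Put $\beta=\mu_i+2g$ and $\chi=e^{-\mu_it}u_i$. Then
$$\ddot\chi+2\beta\dot\chi+S\chi=0,\qquad\dot\chi(0)=-\mu_i\chi(0). \tag{10}$$

**Change of variables**: Define $q\in\mathbb R^n$ by $\dot q=U\chi-(K+2\beta)q$ and $q(0)=0$. Set
$$\rho=\dot\chi+U^\top q,\qquad \zeta=\tfrac12U\chi-(H+\beta)q,\qquad Q=N+2g\beta\succeq2g\beta.$$
By (10), $\dot\rho=-2\beta\rho$. Hence $\int_0^\infty|\rho|=\frac{\mu_i}{2\beta}|\chi(0)|\le\frac12|\chi(0)|$.

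By definition, $\dot q=2\zeta+(H+g)q$. Using (7) and $\dot U=(H-g)U$, we find
$$\begin{aligned}\dot\zeta&=(H-g)\big(\zeta+(H+\beta)q\big)-\tfrac12Wq+\tfrac12U\rho\\&\qquad-\big(N-\tfrac12W-2gH\big)q-(H+\beta)\big(2\zeta+(H+g)q\big)\\&=-(H+g+2\beta)\zeta-Qq+\tfrac12U\rho.\end{aligned}$$

**A Lyapunov function**: Let $V=\frac12|\chi|^2+|q|^2+\zeta^\top Q^{-1}\zeta$ and $z=Q^{-1}\zeta$. First,
$$\frac d{dt}\Big(\tfrac12|\chi|^2+|q|^2\Big)=2\zeta\cdot q-2(\beta-g)|q|^2+\chi\cdot\rho.$$
Second, (7) gives $\dot Q=-\{H,Q\}+gW+g(2H+\beta)^2-g\beta^2$. Therefore
$$\frac d{dt}\zeta^\top Q^{-1}\zeta=-2\zeta\cdot q+z\cdot U\rho-z^\top\big[2(g+2\beta)Q+gW+g(2H+\beta)^2-g\beta^2\big]z.$$
The bracket is positive definite because $4\beta Q\succeq8g\beta^2$. The terms in $\zeta\cdot q$ cancel, and $\beta\ge2g$. So $\dot V\le|\rho|\,(|\chi|+|U^\top z|)$.

Let $\Gamma=\sqrt{1+6/\gamma^2}$. Since $\|U\|^2\le3$ and $Q\succeq\gamma^2/4$, we have
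$$|\chi|+|U^\top z|\le\Gamma\sqrt{2V},\qquad \sqrt{2V(0)}\le\Gamma|\chi(0)|.$$
Integrating gives $|\chi|\le\sqrt{2V}\le\frac32\Gamma|\chi(0)|$. ∎

The two parts combine into a bound that is uniform in the friction. Use (a) when $\gamma t\le1$ and (b) otherwise. For every constant $\gamma\ge0$ and all $t\le\frac12\alpha^{-1/2}$, this gives
$$|u_i(t)|\le4(1+t)\,e^{\mu_it}\,|u_i(0)|.$$

### C. Activation times under general initialization

We next show that each component appears on time and then stays. Persistence comes from Proposition 1. For a unit vector $x$, let $m_x(t)=\max_{s\le t}|U(s)x|$.

**Lemma 4.** *Assume $(\mathrm A_k)$, $\alpha\le\sigma_k/M$ and positive friction. For every unit $x\in\mathcal X_k$, we have $0<x^\top G(t)x\le|U(t)x|^2$ and*
$$m_x(t)^2\le\Big(\frac{4M}{\sigma_k}+\int_0^t\frac{ds}{\gamma(s)}\Big)\,x^\top G(t)x.$$

*Proof.* We have $G\preceq U^\top YU\preceq S$, and
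$$x^\top G(0)x\ge\frac{\sigma_k\alpha}M-\frac{\alpha^2}2\ge\frac{\sigma_k\alpha}{2M}.$$
By Cauchy–Schwarz, $m_x(t)^2\le2\alpha+\int_0^t\gamma^{-1}\cdot\int_0^t2\gamma|Px|^2$. Now apply (4). ∎

**Theorem 5 (Incremental growth of the rank).** *Let $\gamma>0$ be constant. Assume $(\mathrm A_k)$ and $\alpha\le\Theta^{-4}$. Then for all $t\ge0$,*
$$\Theta^{-C}\min\{\alpha e^{2\mu_kt},1\}\ \le\ \sigma_k(W(t))\ \le\ \Theta^{C}\min\{\alpha e^{2\mu_kt},1\}.$$

*Proof.* The assumption on $\alpha$ implies $\alpha\le\gamma^2/4$ and $\alpha\le\sigma_k/M$. The upper bound follows from Theorem 3(b), because
$$\sigma_k(W)\le\min\Big\{3,\sum_{i\ge k}|u_i|^2\Big\}. \tag{11}$$
Since $G\preceq S$ and $\dim\mathcal X_k=k$, the lower bound follows once we show
$$x^\top G(t)x\ge\Theta^{-C}\min\{\alpha e^{2\mu_kt},1\}\quad\text{for all unit }x\in\mathcal X_k. \tag{12}$$
As $G$ is nondecreasing, we may assume $t\le t_k$.

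Choose $i\le k$ with $|x\cdot u_i(0)|^2\ge\alpha/(kM)$. Solving (10) along $x$ gives
$$x\cdot\chi(t)=\Big(1-\frac{\mu_i}{2\beta}(1-e^{-2\beta t})\Big)\,x\cdot u_i(0)-\int_0^t\frac{1-e^{-2\beta(t-s)}}{2\beta}\,Ux\cdot U\chi\,ds.$$
The first coefficient is at least $\frac12$. By Theorem 3(b), (8) and $2\beta\ge\gamma$, the integral has absolute value at most $\Theta^C\alpha^{1/2}m_x(t)$.

There are two cases. Either $m_x(t)\ge\Theta^{-C}$, or the integral is at most $\frac14|x\cdot u_i(0)|$ in absolute value. In the second case,
$$m_x(t)\ge|x\cdot u_i(t)|\ge\tfrac14e^{\mu_kt}\sqrt{\alpha/(kM)}.$$
In both cases, Lemma 4 and (8) give (12). ∎

Thus the $k$-th singular value switches on at time $t_k+O(\mu_k^{-1}\log\Theta)$, even if all the earlier components are still oscillating.

### D. Low-rank approximations and the initialization scale

For early stopping we also need $W$ to approach $\hat Y_k$. When $\sigma_k>\sigma_{k+1}$, define
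$$\Lambda_k=\frac{\mu_k}{\mu_k-\mu_{k+1}}\Big(1+\frac{\mu_{k+1}}\gamma\Big).$$
This is within a factor of two of $\frac{\sigma_k}{\sigma_k-\sigma_{k+1}}\big(1+\sqrt{\sigma_{k+1}}/\gamma\big)$.

**Theorem 6 (Stopping intervals).** *There are absolute constants $C_1,C_2$ with the following property. In the setting of Theorem 5, let $\sigma_k>\sigma_{k+1}$, $0<\varepsilon<1$ and $\ell=\log(1/\varepsilon)+\log^2\Theta$. If $L\ge C_2\Lambda_k\ell$, then the interval*
$$\mathcal I_k=\Big[\frac L{2\mu_k}+C_1\ell\Big(\frac1\gamma+\frac1{\mu_k}\Big),\ \frac{L-C_1\ell}{2\mu_{k+1}}\Big]$$
*has length at least $1$, and $\|W(t)-\hat Y_k\|\le\varepsilon$ for all $t\in\mathcal I_k$. The right endpoint is $\infty$ if $\sigma_{k+1}=0$.*

*Proof.* For the length, multiply the difference of the endpoints by $2\mu_{k+1}\le2$ and take $C_2$ large relative to $C_1$.

Fix $t\in\mathcal I_k$, and let $t_*=t_k+1/\gamma$ and $\bar\gamma=1+\gamma$. Split $U$ into its first $k$ rows $U_1$ and the remaining rows $U_2$, and partition $n\times n$ matrices accordingly. Write
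$$\Sigma=Y_{11},\quad W_1=W_{11},\quad K_1=K_{11},\quad B_1=\Sigma-K_1^2-\tfrac\gamma2K_1-\tfrac12W_1.$$
By Theorem 3(b), on $[0,t]$ we have
$$\|U_2\|\le\delta:=\Theta^Ce^{-C_1\ell/2}.$$
The constants $C$ below do not depend on $C_1$. Since $e^{-\ell}\le\varepsilon/\Theta$, a large $C_1$ makes $\delta$ smaller than any fixed power of $\varepsilon/\Theta$.

**The leading block is nondegenerate**: For a unit $x\in\mathcal X_k$, put $b=x^\top U^\top BUx$. By (6),
$$\dot b=-\gamma b+\tfrac\gamma2\big(|Px|^2+x^\top U^\top YUx\big)\ge-\gamma b+\tfrac\gamma2x^\top Gx.$$
Also $b(0)=x^\top G(0)x>0$. So by (12), both $b$ and $x^\top Gx$ are at least $\Theta^{-C}$ on $[t_*,t]$.

These two numbers are the values at $Ux$ of the quadratic forms $B$ and $Y-K^2-\frac12W$. By Proposition 2, both forms have norm at most $C$. Replacing $Ux$ by $(U_1x,0)$ therefore changes their values by at most $C\delta$. In particular $|U_1x|\ge\Theta^{-C}$, so $U_1$ maps $\mathcal X_k$ onto $\mathbb R^k$. Using $(K^2)_{11}\succeq K_1^2$, we conclude that on $[t_*,t]$,
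$$\Theta^{-C}\preceq W_1\preceq2\Sigma,\qquad \Theta^{-C}\preceq B_1\preceq C. \tag{13}$$

**The leading block is almost closed**: By (2) and (3), $\|\dot U_2\|\le4\delta/\gamma$. Since $\dot U_2=K_{21}U_1+K_{22}U_2$, (13) gives $\|K_{21}\|\le\Theta^C\delta/\bar\gamma$. Hence
$$\dot W_1=\{K_1,W_1\}+E_1,\qquad \dot K_1=\Sigma-W_1-K_1^2-\gamma K_1+E_2, \tag{14}$$
where $\|E_1\|\le\Theta^C\delta/\bar\gamma$ and $\|E_2\|\le\Theta^C\delta/\bar\gamma^2$.

**An entropy identity**: Let $X,Z,T,J$ be the images of $W_1,\,2B_1,\,K_1^2,\,K_1$ under $A\mapsto\Sigma^{-1/2}A\Sigma^{-1/2}$. Then
$$X+Z+2T+\gamma J=2I. \tag{15}$$
With $h(w)=w-1-\log w\ge0$, define
$$\mathcal F=\mathrm{tr}\big(h(X)+h(Z)+2T\big)=-\log\det X-\log\det Z-\gamma\,\mathrm{tr}J,$$
$$\mathcal D=\mathrm{tr}\big(Z+Z^{-1}-2I+T\big).$$

Suppose first that $E_1=E_2=0$. Then (6) holds for the leading block, and
$$\frac d{dt}\log\det(W_1B_1)=\tfrac\gamma2\mathrm{tr}(B_1^{-1}K_1^2)+\gamma\,\mathrm{tr}(Z^{-1}-I),\qquad \mathrm{tr}\dot J=\mathrm{tr}(Z-I+T).$$
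Therefore $\dot{\mathcal F}=-\gamma\mathcal D-\frac\gamma2\mathrm{tr}(B_1^{-1}K_1^2)\le-\gamma\mathcal D$.

In general, view $\mathcal F$ as a function of $(W_1,K_1)$. By (13), its two partial derivatives have norms at most $\Theta^C$ and $\Theta^C\bar\gamma$. So (14) gives
$$\dot{\mathcal F}\le-\gamma\mathcal D+\Theta^C\delta/\bar\gamma. \tag{16}$$

**The dissipation controls the entropy**: Put $\Delta=X-I$, so $\|\Delta\|\le1$ by (13). By (15),
$$\|\Delta\|_F^2=\langle\Delta,I-Z\rangle-2\langle\Delta,T\rangle-\gamma\langle\Delta,J\rangle.$$
An eigenvalue $z\le2$ of $Z$ satisfies $(1-z)^2\le2(z+z^{-1}-2)$. An eigenvalue $z>2$ satisfies $z-1\le2(z+z^{-1}-2)$. Hence the first term is at most $\|\Delta\|_F\sqrt{2\mathcal D}+2\mathcal D$.

The second term is at most $2\mathcal D$. For the third, use $\|J\|_F^2\le\mathrm{tr}\,T/\sigma_k$. Altogether,
$$\|\Delta\|_F^2\le C\,\theta\gamma\,\mathcal D,\qquad\text{where }\ \theta=\frac1\gamma+\frac\gamma{\sigma_k}.$$

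We also have $h(z)\le z+z^{-1}-2$ for $z>0$, and
$$c(w-1)^2\le h(w)\le C\big(1+|\log w|\big)(w-1)^2\qquad\text{for }0<w\le2.$$
Thus $\mathcal F\le Cp\,\theta\gamma\mathcal D$. By (13) we may always take $p=\log\Theta$, and we may take $p=1$ whenever $\mathcal F\le1$. Since $\theta\le2\Theta\bar\gamma$, (16) becomes
$$\theta\,\dot{\mathcal F}\le-\frac cp\,\mathcal F+\Theta^C\delta.$$

**Conclusion**: By (13), $\mathcal F(t_*)\le\Theta^C$. So $\mathcal F\le1$ from time $t_*+C\theta\log^2\Theta$ until $t$, and on that interval we may use $p=1$. By (8), $\theta\le\gamma^{-1}+\mu_k^{-1}$. For large $C_1$ we therefore get
$$\mathcal F(t)\le e^{-cC_1\ell}+\Theta^C\delta,\qquad \|W_1(t)-\Sigma\|\le\|\Delta\|\le C\sqrt{\mathcal F(t)}\le\varepsilon/2.$$
The other blocks of $W$ contribute at most $C\delta\le\varepsilon/2$. ∎

An oscillating trajectory might pass through $\hat Y_k$ without resting there. We therefore call $[t,t+1]$ an *$\varepsilon$-plateau of rank $k$* if $\|W-\hat Y_k\|\le\varepsilon$ throughout it. A plateau requires the energy released by the $k$-th component to have been dissipated.

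**Lemma 7.** *Let $[t,t+1]$ be an $\varepsilon$-plateau of rank $k$ on which $\gamma$ is $C^1$ and $\gamma,|\dot\gamma|\le1$. Suppose $\sum_{i>k}|u_i|^2\le\delta$ on $[0,t+1]$, and $|u_k(t_0)|^2\le\sigma_k/2$ for some $t_0\le t$. Then*
$$\sigma_k^2\exp\Big(-2\int_{t_0}^{t+1}\gamma\Big)\le C(n\varepsilon+\delta).$$

*Proof.* Let
$$\mathcal E=\|P\|_F^2+\tfrac12\|Y-W\|_F^2-\tfrac12\|Y-\hat Y_k\|_F^2+\delta.$$
Keeping only the diagonal entries $i\ge k$ of $Y-W$ shows that $\mathcal E\ge\|P\|_F^2+\frac12(\sigma_k-|u_k|^2)^2$ on $[0,t+1]$. Hence $\mathcal E(t_0)\ge\sigma_k^2/8$. The trace of (4) gives $\dot{\mathcal E}=-2\gamma\|P\|_F^2\ge-2\gamma\mathcal E$.

On the plateau, $z=\mathrm{tr}(W-\hat Y_k)$ satisfies $|z|\le n\varepsilon$ and
$$\ddot z+\gamma\dot z=2\|P\|_F^2+2\,\mathrm{tr}\big((Y-W)W\big)=2\|P\|_F^2+O(n\varepsilon).$$
Multiply by a fixed smooth nonnegative bump function supported in the plateau, and integrate by parts. This yields a time in $[t,t+1]$ at which $\|P\|_F^2\le Cn\varepsilon$. At that time $\mathcal E\le Cn\varepsilon+\delta$, which proves the claim. ∎

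**Theorem 8 (The scale is necessary).** *Suppose the assumptions of Theorem 5 hold with $k+1$ in place of $k$, and $\sigma_k>\sigma_{k+1}$. Let $\varepsilon\le\Theta^{-C_3}$, where $C_3$ is a large absolute constant. If an $\varepsilon$-plateau of rank $k$ exists, then*
$$\log\frac1\alpha\ \ge\ \frac18\,\Lambda_k\log\frac1\varepsilon.$$

*Proof.* Let $[t,t+1]$ be the plateau and $\ell_0=\log(1/\varepsilon)$. Since $\sigma_{k+1}(W(t+1))\le\varepsilon$, Theorem 5 gives
$$\alpha e^{2\mu_{k+1}(t+1)}\le\Theta^C\varepsilon\le\varepsilon^{1/2}.$$
So $2\mu_{k+1}(t+1)\le L-\ell_0/2$. By Theorem 3(b), also $\sum_{i>k}|u_i|^2\le\Theta^C\varepsilon$ on $[0,t+1]$.

Put $t_0=(L-\ell_0/4)/(2\mu_k)>0$. Up to time $t_0$, Theorem 3(b) gives $|u_k|^2\le\Theta^C\varepsilon^{1/4}\le\sigma_k/2$. Hence $t\ge t_0$. If $\gamma\le1$, Lemma 7 further gives $2\gamma(t+1-t_0)\ge\ell_0/2$.

Combining these bounds,
$$L\Big(1-\frac{\mu_{k+1}}{\mu_k}\Big)\ \ge\ \frac{\ell_0}4+\frac{\ell_0\,\mu_{k+1}}{2\gamma}\mathbf 1_{\{\gamma\le1\}}\ \ge\ \frac{\ell_0}8\Big(1+\frac{\mu_{k+1}}\gamma\Big),$$
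where the last step uses $\mu_{k+1}\le1$. ∎

Theorems 6 and 8 match up to an absolute constant once $\log(1/\varepsilon)\ge C\log^2\Theta$. They identify $\sqrt{\sigma_{k+1}}$ as the critical friction for rank $k$. Above it, the threshold on $\log(1/\alpha)$ has the same order as for GF, however underdamped the leading components are. Below it, the threshold grows like $1/\gamma$. In particular, a single trajectory can miss its early plateaus and still attain its later ones.

### E. Nesterov's flow

When $\gamma=a/t$, the total friction between two activations stays bounded as $\alpha\to0$. Reducing the initialization then no longer produces plateaus.

**Theorem 9.** *Let $\gamma=a/t$ with $a>0$. Fix $Y$ and $\bar U_0$ satisfying $(\mathrm A_k)$. For every $\tau>0$,*
$$\lim_{\alpha\to0}\frac{\log\sigma_k(W(\tau L))}{L}=\min\{2\tau\sqrt{\sigma_k}-1,\ 0\}.$$
*If $\sigma_{k+1}>0$ and $\frac1{2\sqrt{\sigma_k}}<\tau<\frac1{2\sqrt{\sigma_{k+1}}}$, then*
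$$\liminf_{\alpha\to0}\ \max_{t\in[\tau L,\tau L+1]}\|W(t)-\hat Y_k\|\ \ge\ \frac{c\,\sigma_k^2}{n}\Big(\frac{\sigma_{k+1}}{\sigma_k}\Big)^a.$$

*Proof.* For the first claim, constants may depend on $Y,\bar U_0,a,\tau$. Let $t=\tau L$. The upper bound follows from (11) and Theorem 3(a).

For the lower bound, take a unit $x\in\mathcal X_k$, choose $i\le k$ as in the proof of Theorem 5, and put $\omega=\sqrt{\sigma_i}$. Let $\phi$ solve $\ddot\phi+\frac at\dot\phi=\omega^2\phi$ with $\phi(0)=1$ and $\dot\phi(0)=0$. It is a positive multiple of $t^{-\nu}I_\nu(\omega t)$, where $I_\nu$ is the modified Bessel function and $\nu=(a-1)/2$. Hence $\phi(t)\ge c\,t^{-a/2}e^{\omega t}$ for large $t$.

The difference $z=x\cdot u_i-\phi\;x\cdot u_i(0)$ has zero initial data and solves $\ddot z+\gamma\dot z=\omega^2z+f$ with $f=-Ux\cdot Uu_i$. By Theorem 3(a), $|f(s)|\le C\alpha^{1/2}e^{\omega s}m_x(t)$ for $s\le t$. The kernel in (2) lies in $[0,1]$, so comparison with the frictionless equation gives
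$$|z(t)|\le\int_0^t\frac{\sinh\omega(t-s)}\omega\,|f(s)|\,ds\le C\,t\,\alpha^{1/2}e^{\omega t}\,m_x(t).$$
The same two cases as in Theorem 5 now give $m_x(t)^2\ge L^{-C}\min\{\alpha e^{2t\sqrt{\sigma_k}},1\}$. Lemma 4, with $\int_0^t\gamma^{-1}=t^2/(2a)$, transfers this bound to $\sigma_k(W(t))$.

For the second claim, apply Lemma 7 with $\varepsilon$ equal to the displayed maximum and $t_0=\tau_0L$, where $\tau_0<1/(2\sqrt{\sigma_k})$. By Theorem 3(a), both $\delta$ and $|u_k(t_0)|$ tend to zero. The exponential factor tends to $(\tau_0/\tau)^{2a}$. Letting $\tau_0$ increase to $1/(2\sqrt{\sigma_k})$ finishes the proof. ∎

### F. Remarks on other settings

*1) Random initialization:* Let $\bar U_0$ be a standard Gaussian matrix divided by its norm, with $r\ge k$. Standard bounds on Gaussian singular values [18] give $(\mathrm A_k)$ with $M\le(2n/p)^C$, with probability at least $1-p$. So our results cover random initialization at every width $r\ge k$.

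*2) The gradient flow limit:* As $\gamma\to\infty$, $\Theta$ stays bounded and $\gamma\mu_i\to\sigma_i$. In the time variable $t/\gamma$, the interval $\mathcal I_k$ becomes that of [1], up to the lower-order logarithmic terms.

## IV. Conclusion

Under momentum, two features of incremental learning separate. The stepwise growth of the rank holds at every positive constant friction and for Nesterov's flow, because resonance cannot outpace the linearized growth. The plateaus at the best low-rank approximations require enough dissipation, and we have determined the initialization scale at which they appear.

Our results concern the symmetric problem in continuous time, and the proofs use its exact algebraic structure. It remains open whether the growth bounds persist at weak friction for asymmetric factorization, or for the discrete heavy-ball method with a large step size.
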